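# Exploration Enhanced Expected Improvement Can Miss the Maximum Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration enhanced expected improvement (E³I) averages expected improvement over the maxima of posterior samples. It was introduced with a sub-linear regret bound for the squared exponential kernel, an objective in that kernel's reproducing kernel Hilbert space (RKHS), and bounded noise. The proof is known to contain an error. We show that no sub-linear bound holds under these assumptions. In dimension 27 we construct a countable compact domain, a fixed RKHS objective, a starting point, and bounded zero-mean noise whose variance depends on time and location. With probability as close to one as desired, E³I with exact posterior samples never evaluates the maximizer, and its regret is linear at every horizon. Such an example exists for each fixed number of samples. For any integer $a\ge0$, the failure persists in dimension $7a+27$ when the variance in the acquisition function is multiplied by $(\log t)^a$, whereas $a\ge d+2$ gives regret $\tilde O(\sqrt T)$ in dimension $d$.

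## 1 Introduction

Expected improvement (EI) can spend a long time on a low peak while a higher one goes unvisited. Berk et al. [1] proposed E³I as a remedy. It replaces the incumbent by the maxima of $M$ Thompson samples and averages the resulting acquisition functions. Their Theorem 3 claims regret $\tilde O(\sqrt T)$, with high probability, for RKHS objectives under bounded noise.

Takeno et al. [2] observed that Equation (8) in that proof rests on an incorrect lemma. This leaves open whether the conclusion is true, and the known results are encouraging. When the objective is drawn from the prior, regret is sub-linear for $M=1$ [2] and for the posterior mean incumbent [3]. For RKHS objectives, EI converges without noise [4], and it has guarantees with noise if the posterior variance is inflated [5, 6]. Yarotsky's inconsistency example [7] is noise-free and uses an objective outside the RKHS.

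The closest negative results concern adaptively collected data. Such data give negatively biased sample means [8, 9], and many small biases can add up in one direction. Hamidi and Bayati [10] used this to make linear Thompson sampling, with changing action sets, fail for a time exponential in the dimension. Lattimore [11] and Hu and Simchi-Levi [12] proved lower bounds for estimation under specially chosen adaptive designs. We borrow the idea of adding up biases from this work. Here, however, E³I chooses the design, the domain is fixed, and the information gain is polylogarithmic.

We prove that E³I can fail permanently on a single objective. The example needs dimension at least 27, a purpose-built domain and first point, and noise that is switched on at different points at different predetermined times. This noise satisfies the boundedness assumption used in [1], but it is not identically distributed. To our knowledge, this is the first example of linear regret for this family of methods on a fixed function in the squared exponential RKHS.

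Section 2 gives the background. Section 3 presents the example and proves non-convergence (Theorem 8). Section 4 shows that polylogarithmic variance inflation repairs the method (Theorem 9), and that the exponent required is of order $d$.

## 2 Bayesian Optimization and Expected Improvement

We first describe the problem and the model. We then prove a property of the acquisition function that is used in both theorems.

### 2.1 Bayesian Optimization

We maximize $f$ on a compact set $\mathcal X\subset\mathbb R^d$ from observations $y_t=f(x_t)+\epsilon_t$. Given the past and $x_t$, the noise has mean zero and is 1-sub-Gaussian. This includes the bounded martingale difference noise of [13], on which Lemma 1 of [1] is based. The regret is $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(x_t))$. In *round* $t$ the algorithm selects $x_{t+1}$ from the first $t$ observations.

### 2.2 Gaussian Process

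The model has mean zero, kernel $k(x,x')=e^{-|x-x'|^2/2}$ and noise variance one. Its RKHS $\mathcal H$ consists of the functions $\psi=e^{-|x|^2/2}F$, where $F=\sum_\alpha F_\alpha x^\alpha$ and $\|\psi\|^2=\sum_\alpha\alpha!F_\alpha^2<\infty$. Each $\psi$ is $\|\psi\|$-Lipschitz.

Put $\langle\psi,\psi'\rangle_t=\langle\psi,\psi'\rangle+\sum_{s\le t}\psi(x_s)\psi'(x_s)$. The posterior mean and standard deviation are characterized by

$$\langle\mu_t,\psi\rangle_t=\sum_{s\le t}y_s\psi(x_s)\quad(\psi\in\mathcal H),\qquad \sigma_t(x)=\sup_{\|\psi\|_t\le1}\psi(x).\tag{1}$$

Thus $\sigma_t(x)\ge(1+t)^{-1/2}$. If $N$ evaluations lie within distance $r$ of $x$, then $\sigma_t(x)\le N^{-1/2}+r$. By [13], the maximum information gain $\gamma_T$ satisfies

$$\sum_{t<T}\sigma_t^2(x_{t+1})=O(\gamma_T),\qquad\gamma_T=O((\log T)^{d+1}).\tag{2}$$

### 2.3 Acquisition Functions

Let $\Phi$ be the standard normal distribution function and let $\tau(z)=\int_{-\infty}^z\Phi$. For $z>0$ we have $\tau(-z)\le\Phi(-z)/z$ and $\log\tau(-z)=-z^2/2+O(\log(2+z))$. Fix an integer $a\ge0$, put $\omega_t=(\log(t+e))^{a/2}$, and define

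$$\mathrm{EI}_t(x;y)=\omega_t\sigma_t(x)\,\tau\!\left(\frac{\mu_t(x)-y}{\omega_t\sigma_t(x)}\right),\qquad\alpha_t(x)=\int\mathrm{EI}_t(x;y)\,\nu_t(dy).$$

Here $\nu_t$ is the empirical distribution of the maxima of $M$ fresh, independent, exact posterior samples. The algorithm maximizes $\alpha_t$, with any tie-breaking rule, and we write $\bar\alpha_t=\max\alpha_t$. **E³I is the case $a=0$.** For $M=\infty$, $\nu_t$ is the posterior law of the maximum. For $M=0$, it is the point mass at $\max\mu_t$.

The function $\mathrm{EI}_t(x;y)$ is decreasing and 1-Lipschitz in $y$, and is at least $\mu_t(x)-y$. Also,

$$\mu_t(x)+\omega_t\sigma_t(x)\ge b\quad\Longrightarrow\quad\mathrm{EI}_t(x;y)\ge\Phi(-1)(b-y).\tag{3}$$

For a large integer $n_1$, set $\lambda_t=\log(t+n_1)$ and $\zeta_t=\omega_t\sqrt{\lambda_t}$. We omit time indices when they are clear.

**Lemma 1.** *There is a constant $K=K(d)\ge2$ such that, for large $n_1$, a posterior sample $g$ satisfies $g\le\mu_t+K\sqrt{\lambda_t}\sigma_t$ on $\mathcal X$ except with conditional probability $e^{-3\lambda_t}$. Put*

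$$y_t^-=\max_{\mathcal X}(\mu_t-3K\sqrt{\lambda_t}\sigma_t),\qquad U_t=\mu_t+3K\zeta_t\sigma_t.$$

*With probability $1-O(1/n_1)$, every round has $\bar\alpha_t\ge e^{-K^2\lambda_t}$ and $\int(y_t^--y)_+\,\nu_t(dy)\le e^{-2K^2\lambda_t}$. On this event the selected point $x$ satisfies, for all $x'\in\mathcal X$,*

$$\max\{\bar\alpha_t,\ \mathrm{EI}_t(x';U_t(x))\}\le8K\zeta_t\sigma_t(x),\tag{4}$$

$$\mu_t(x')-\mu_t(x)\le11K\zeta_t\sigma_t(x).\tag{5}$$

*If also $a=0$ and all incumbents are at least $\mu_t(x)+z\sigma_t(x)$, the right side of (4) can be replaced by $2\sigma_t(x)\tau(-z)$.*

*Proof.* We adapt the use of the variance lower bound in [5, 2] to an average over incumbents.

The increments of $g-\mu$ have standard deviation at most $|x-x'|$. Cover $\mathcal X$ by $O(e^{d\lambda})$ balls of radius $e^{-\lambda}$. By the Sudakov–Fernique and Borell–TIS inequalities, the increment from a ball's centre is at most $e^{-\lambda}(\sqrt d+z)$ throughout the ball, except with probability $e^{-z^2/2}$. The value at the centre is at most $z\sigma$, with the same exception probability. Take $z^2=2(d+4)\lambda$. Since $\sigma\ge e^{-\lambda/2}$ and $\sigma$ is 1-Lipschitz, the first claim follows.

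By Markov's inequality, at least half of $\nu$ lies at or below $\max(\mu+K\sqrt\lambda\sigma)$, except with probability $2e^{-3\lambda}$. Evaluating $\alpha$ at the maximizer gives $\bar\alpha\ge\frac12e^{-\lambda/2}\tau(-K\sqrt\lambda)\ge e^{-K^2\lambda}$. The integral of $(y^--y)_+$ has conditional mean at most $\tau(-3K\sqrt\lambda)$. Markov's inequality and a sum over $t$ give the stated event.

For $y>U(x)$ we have $\mathrm{EI}(x;y)\le\omega\tau(-3K\sqrt\lambda)$. For all $y$ we have $\mathrm{EI}(x;y)\le4K\zeta\sigma(x)+(y^--y)_+$. At the selected point, therefore,

$$\bar\alpha\le4K\zeta\sigma(x)\,\nu(-\infty,U(x)]+\bar\alpha/2.$$

On the other hand, $\bar\alpha\ge\mathrm{EI}(x';U(x))\,\nu(-\infty,U(x)]$. This proves (4), which implies (5). For the last claim, use $\mathrm{EI}(x;y)\le\sigma(x)\tau(-z)$ when $y\le U(x)$. □

## 3 The Proposed Counterexample

E³I stops sampling an inferior point when its sample mean is low enough. At a point with gap $\Delta$, this leaves a bias of order $-\Delta/\zeta_t^2$. We arrange many points so that the Gaussian process adds their biases and extrapolates the sum to the true maximizer.

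The effect of any finite set fades as $t$ grows. We therefore use infinitely many sets, called *stages*, each taking over before its predecessor fades. The stages must not correct each other's errors or stop each other from being explored.

Throughout this section, constants may depend on $a$ and $M$. Asymptotic notation refers to $n_1\to\infty$, uniformly over stages and times.

### 3.1 Domain, Objective and Noise

Let $m=7(1+a)$ and $d=m+20$. Write the coordinates as

$$x=(v,h,\theta,\ell_1,\dots,\ell_{16},p_1,p_2),\qquad v\in\mathbb R^m.$$

Let $n_1$ be even, let $n_{k+1}$ be the least even integer not below $n_k^{8/7}$, and let $A=n_1^{2(1+a)}$. We use three special points, whose unlisted coordinates are zero.

- The *pit* $x^p$ has $p_1=1$.
- The *sentinel* $x^s$ has $p_2=1/A$.
- The maximizer $x^*$ has $p_1=1$ and $v_1=h=\ell_1=\dots=\ell_{16}=1/50$.

The objective is

$$f=f_0-Ap_1(1-50h)e^{(1-|x|^2)/2},\qquad f_0=he^{-|x|^2/2}.$$

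Thus $f\in\mathcal H$, $f(0)=f(x^s)=0$, $f(x^p)=-A$ and $f(x^*)>1/100$. The pit hides $x^*$ during a finite initial period. The sentinel prevents early oversampling of the stages.

The domain is $\mathcal X=\{0,x^s,x^p,x^*\}\cup\bigcup_{k\ge1}G_k$, with $G_k$ given by the next lemma. For points with $p_1=0$, write $\Delta_x=-f(x)$. When discussing stage $k$, put $n=n_k$, $D=n^m$ and $\eta=\sqrt D$. Call a function *$k$-local* if it vanishes at $0,x^s,x^p$ and on every $G_j$ with $j\le k+15$, $j\ne k$.

**Lemma 2.** *There are disjoint sets $G_k\subset\{p_1=p_2=0,\ h<0\}$ of $D$ points, nonzero weights $c_x$ of which half are positive, and unit vectors $\varphi_k\in\mathcal H$, with the following properties.*

*(a) On $G_k$ we have $|x|\le e^{-n}$, $\log(1/\Delta_x)=(m+o(1))n^2\log^2n$ and $|c_x|\Delta_x=1+O(e^{-2n})$. Any two gaps are within a factor $e^{O(n)}$.*

*(b) For all $\psi\in\mathcal H$, $\left|\sum_{x\in G_k}c_x\psi(x)-\eta\langle\psi,\varphi_k\rangle\right|\le e^{-2n}\|\psi\|$.*

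*(c) Any values $(b_x)_{x\in G_k}$ with $\sum c_xb_x=0$ have a $k$-local interpolant of norm at most $e^{-2n}\max|c_xb_x|$.*

*(d) The function $\varphi_k$ is $k$-local, $|c_x\varphi_k(x)|\le e^{o(n)}$ on $G_k$, and $n^{-o(1)}\le\varphi_k(x^*)\le1$.*

The proof is in Appendix A. By (a), $\mathcal X$ is compact. Since $n_{k+16}\ge n^{8.4}$, a $k$-local function $\psi$ satisfies

$$|\psi(x)|\le e^{-n^{8.4}}\|\psi\|\qquad\text{on }\mathcal X\setminus(G_k\cup\{x^*\}).\tag{6}$$

Let $G_k^+=\{x\in G_k:c_x>0\}$ and $T_k=\lceil\exp(n_k^{2.01})\rceil$. Let $\xi_t$ be independent random signs; standard normal variables work equally well. The noise is

$$\epsilon_t=\begin{cases}\xi_t,&\text{if }x_t\in G_k^+\text{ and }t>T_k\text{ for some }k,\\0,&\text{otherwise.}\end{cases}$$

The first evaluation is $x_1=x^p$. All points tie under the prior, so this is a valid first choice.

### 3.2 The Posterior

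Let $N_x$ be the number of evaluations at $x$ and $S_x$ the sum of their noise terms. Put

$$u_x=\Delta_x\sqrt{N_x},\qquad W_x=S_x/\sqrt{N_x},\qquad w_t=\log\lambda_t,$$

with $W_x=0$ if $N_x=0$. Given the history at $T_k$, we may draw the future noise at each point of $G_k^+$ as an independent sequence. Write $W_x[j]$ for the value of $W_x$ after $j$ evaluations at $x$. With probability $1-o(1)$, the following hold for every $k$ and all $x\in G_k^+$.

- **(N1)** $|W_x|\le w_t$ at every time $t$.
- **(N2)** $|W_x[j']-W_x[j]|=O(\log n)\sqrt{(j'-j)/j+n^{-m}}$ whenever $j\le j'\le2j$ and $1\le\Delta_x\sqrt j\le n^m$.
- **(N3)** Order $G_k^+$ by gap. While all its $u_x\le n^m$, every initial segment $Y$ satisfies $|\sum_Y\Delta_xS_x|\le(\log n)(1+\sum_Yu_x^2)^{1/2}$.
- **(N4)** $\sum_{G_k^+}W_x[\lceil z^2/\Delta_x^2\rceil]^2\ge D/10$ for each positive integer $z$ with $2\max_{G_k^+}u_x(T_k)\le z\le n^m$.

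To see this, recall that a sub-Gaussian martingale exceeds $z\sqrt V$ in absolute value, before its variance proxy exceeds $2V$, with probability at most $2e^{-z^2/4}$. For (N1), apply this on dyadic blocks of counts, using $w_t\ge\max(2\log n,\log\log N_x)$ when $t>T_k$. For (N3), use dyadic blocks of variance. For (N2), apply it between pairs of counts on a geometric grid of ratio $1+n^{-m}$. These failure probabilities total $n^{O(1)}e^{-\Omega(\log^2n)}$ per stage. The sum in (N4) has $D/2$ conditionally independent nonnegative terms, with means at least $3/4$ and bounded second moments. It therefore fails with probability $e^{-\Omega(D)}$.

We work on these events and that of Lemma 1. Define

$$\bar t=\inf\{t\ge1:\mu_t(0)-\mu_t(x^*)<n_1^{0.01}\zeta_t\}.$$

By (5), no round $t<\bar t$ selects $x^*$. **Lemmas 3–7 concern times $t\le\bar t$**, so the data contain no evaluation at $x^*$. Our goal is to prove $\bar t=\infty$.

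The posterior mean is linear in the observations. We split it as

$$\mu_t=\mu^0+\mu^p+\sum_ke_k,\qquad\langle e_k,\psi\rangle_t=\sum_{x\in G_k}S_x\psi(x),$$

where $\mu^0$ and $\mu^p$ are the responses to $f_0$ and $f-f_0$. By (1), $\|\mu^0\|\le1$ and $\|\mu^0-f_0\|_t\le1$.

Call stage $k$ *live* if $t>T_k$ and $\log t\le n_k^8$, and *expired* if $\log t>n_k^8$. At most 16 stages are live at once. By (N1) and Cauchy–Schwarz,

$$\Big\|\sum_{k\text{ expired}}e_k\Big\|_t\le w_t\Big(\sum_{k\text{ expired}}n_k^m\Big)^{1/2}\le2w_t\zeta_t^{7/8}.\tag{7}$$

**Lemma 3.** *We have $\|\mu^p\|\le2A$, and $\mu^p(0)-\mu^p(x)\ge A/7$ for $x\in\{x^p,x^*\}$. For $t\ge2A^2$, we have $\mu^p(x)=O(\sigma_t(x))$ on $\{p_1=0\}$. For these times, $\Delta_{x^p}:=-\mu^p(x^p)$ is at least one and is nondecreasing up to a factor $1+o(1)$.*

*Proof.* Let $k'$ and $\sigma'$ be the posterior covariance and standard deviation given only the evaluations off the pit. These all have $p_1=0$, so

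$$V:=k'(x^p,x^p)=1-e^{-1}+e^{-1}\sigma'(0)^2,$$

and $k'(x,x^p)=e^{-1/2}k'(x,0)$ on $\{p_1=0\}$. Conditioning on the pit gives

$$\mu^p=-A'k'(\cdot,x^p),\qquad A'=\frac A{V+1/N_{x^p}}\in[A/2,2A].$$

The function $k'(\cdot,x^p)$ has norm at most one, and $|x^*-x^p|<0.1$. Hence the difference in the statement is at least $A'(V-0.1-e^{-1/2}\sigma'(0)^2)\ge0.29A'\ge A/7$.

There is no noise up to time $2A^2$, so (5) shows that the pit is not selected again by then. All other evaluated points lie within $1/A$ of the origin. Thus $\sigma'(0)\le2/A$ for $t\ge2A^2$. Under $k'$, a point with $p_1=0$ has squared correlation at most $e^{-1}$ with the pit, so $\sigma'(x)\le2\sigma_t(x)$. This gives $|\mu^p(x)|\le2A\sigma'(0)\sigma'(x)\le8\sigma_t(x)$. Finally, $\Delta_{x^p}=AV/(V+1/N_{x^p})$ with $V=1-e^{-1}+o(1)$. □

The next lemma shows that a live stage moves the prediction at $x^*$ while leaving the other stages essentially untouched.

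**Lemma 4.** *Suppose $\log t\le n^8$. For each $x\in G_k$ there is a $k$-local function $\chi_x$, of norm at most $2/\eta$, that equals $1/c_x$ at $x$ and zero elsewhere on $G_k$. Hence*

$$N_x\le\sigma_t(x)^{-2}\le N_x+5c_x^2/D.\tag{8}$$

*Suppose also that $u_x\ge1$ throughout $G_k$. Put*

$$E=\sum_{G_k}\frac{c_xS_x}{N_x},\qquad\eta'=\sum_{G_k}c_x\varphi_k(x),\qquad\Lambda=\frac E{\eta\eta'+\sum_{G_k}c_x^2/N_x}.$$

*The last denominator is of order $D$, and $\Lambda=O(w_t)$. Up to an error $O(e^{-n}\sigma_t(x))$,*

$$e_k(x)=\begin{cases}(S_x-\Lambda c_x)/N_x,&x\in G_k,\\\Lambda\eta\varphi_k(x^*),&x=x^*,\\0,&\text{at other points of }\mathcal X.\end{cases}$$

*Proof.* Lemma 2(b) gives $\eta'=\eta+O(e^{-2n})$. To obtain $\chi_x$, add to $\varphi_k/\eta'$ the interpolant of the values $\mathbf 1\{x'=x\}/c_x-\varphi_k(x')/\eta'$. Then (1) and (6) give (8). The bounds on the denominator and on $\Lambda$ follow from $|c_x|/\sqrt{N_x}=O(1)$ and (N1).

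Let $b_x=(S_x-\Lambda c_x)/N_x$. The definition of $\Lambda$ gives $\sum c_x(b_x-\Lambda\eta\varphi_k(x))=0$. So there is a $k$-local function $\tilde e=\Lambda\eta\varphi_k+\tilde\psi$ with values $b_x$ on $G_k$ and $\|\tilde\psi\|\le e^{-2n+o(n)}$. For every $\psi\in\mathcal H$,

$$\langle\tilde e-e_k,\psi\rangle_t=\Lambda\Big(\eta\langle\varphi_k,\psi\rangle-\sum_{G_k}c_x\psi(x)\Big)+\langle\tilde\psi,\psi\rangle+\sum_{s\le t:\,x_s\notin G_k}\tilde e(x_s)\psi(x_s).$$

By Lemma 2(b) and (6), this is at most $e^{-n}\|\psi\|$ in absolute value. Thus $\|\tilde e-e_k\|_t\le e^{-n}$. Now apply (1), (6) and $\sigma_t\ge(1+t)^{-1/2}$. At $x^*$, use also that $\sigma_t(x^*)$ is bounded below, because $hp_1e^{-|x|^2/2}$ vanishes at every evaluated point. □

**Lemma 5.** *For $t\ge2A^2$ and $x\ne x^*$,*

$$|\mu_t(x)+\Delta_x|\le\zeta_t^{0.9}\sigma_t(x).\tag{9}$$

*For $t\ge T_1/8$, some round $s\in[t/2,t)$ satisfies*

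$$\bar\alpha_s\le t^{-1/2+o(1)},\qquad\max_x\mathrm{EI}_s(x;t^{-0.4})\le t^{-1/2+o(1)},\tag{10}$$

*and every $x\ne x^*$ satisfies*

$$\sigma_t(x)\le\max\{(1+o(1))\Delta_x/2,\ t^{-1/2+o(1)}\}.\tag{11}$$

*Proof.* We use induction on $t$. For a live stage, (11) at the earlier time $T_k$, together with (8), gives $u_x\ge1$. Lemma 4 then bounds its contribution to (9) by $O(w_t)\sigma_t(x)$. Lemma 3, (7) and the bound on $\mu^0-f_0$ handle the other contributions.

By (2), some round $s\in[t/2,t)$ selects a point with standard deviation at most $t^{-1/2+o(1)}$. By (9), the value $U$ of $U_s$ at that point is also at most $t^{-1/2+o(1)}$. Inequality (4) gives (10), and in fact gives $\mathrm{EI}_s(x;U)\le t^{-1/2+o(1)}$ for all $x$. If $\sigma_s(x)\ge\max(\Delta_x/2,U)$, then

$$\mathrm{EI}_s(x;U)\ge\sigma_s(x)\,\tau\big(-(\zeta_s^{0.9}+3)/\omega_s\big)\ge\sigma_s(x)\,t^{-o(1)}.$$

This proves (11). □

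### 3.3 Non-Convergence

We next show that the Thompson samples are too stable to disturb the way a stage is sampled. For stage $k$, set $r=\exp(-n^{2.005})$. This is smaller than the gaps in $G_k$ by a factor exceeding every power of $n$.

**Lemma 6.** *Outside a further event of probability $o(1)$, the following holds for all $k$ and all $t\ge T_k/2$ with $\log t\le n^8$. Throughout $G_k$ we have $u_x\asymp\zeta_t$. If $t<\bar t$, then $y_t^-\ge-r$ and $\nu_t(-\infty,r]\ge\exp(-O(\omega_t^{-2}))$.*

*Proof.* **Upper bound on the counts.** Suppose $x\in G_k$ is selected in round $s$. Rounds before $2A^2$ contribute negligibly to $u_x$. If $s\ge T_k$, then (5), (9) and (11), with $x'=0$, give $\Delta_x=O(\zeta_s)\sigma_s(x)$.

For the remaining rounds we use the sentinel. Put $L=1/(1-e^{-1/A^2})\le2A^2$. The function $L\big(k(\cdot,x^s)-e^{-1/(2A^2)}k(\cdot,0)\big)$ has squared norm $L$, equals one at $x^s$, and vanishes on $\{p_2=0\}$. Substituting it in (1) gives

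$$|\mu_s(x^s)|\le\frac{L|\mu_s(0)|}{N_{x^s}+L}\le2A^2\zeta_s\sigma_s(x^s)^2.$$

If $\sigma_s(x^s)\le1/(2A^2\zeta_s)$, then (3) gives $\mathrm{EI}_s(x^s;-\Delta_x/2)\ge\Phi(-1)\Delta_x/2$. Otherwise, (9) and $\lambda_s=O(n^{2.01})$ give

$$\mathrm{EI}_s(x^s;-\Delta_x/2)\ge\sigma_s(x^s)\,\tau(-\lambda_s^{0.45})\ge e^{-n^{1.9}}\ge\Delta_x.$$

We conclude that $\Delta_x=O(\zeta_s)\sigma_s(x)$, by (4) if $U_s(x)\le-\Delta_x/2$ and by (9) otherwise. Hence $u_x=O(\zeta_t)$.

**Lower bound on the counts.** Call the pit and the points of $G_1,\dots,G_k$ *low*. Suppose a low point has $\mathrm{EI}_s(x;r)\le t^{-c+o(1)}$ in some round $s\in[t/2,t)$, where $c>0$ is constant. Then

$$\Delta_x/\sigma_t(x)\ge(\sqrt{2c}-o(1))\zeta_t.\tag{12}$$

Indeed, if $\Delta_x/\sigma_s(x)=O(\zeta_t)$, then $\sigma_s(x)\ge t^{-o(1)}$ and $r/\sigma_s(x)=o(1)$. So (9) and the tail estimate for $\tau$ give the bound at time $s$. The ratio is nondecreasing up to a factor $1+o(1)$, which gives (12). By (10) we may take $c=1/2$, and (8) then yields $u_x\ge(1-o(1))\zeta_t$ on $G_k$.

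**Incumbents.** Inequalities (9) and (11) at the origin give $y_t^-\ge-r$. Every point that is not low has $\mu_t+K\sqrt{\lambda_t}\sigma_t\le r$. For $x^*$ this follows from $t<\bar t$. For the others it follows from (9), since (11) gives $\sigma_t\le r^2$.

Let $\pi_t$ be the conditional probability that a sampled maximum exceeds $r$. If (12) holds at all low points, then Lemma 1 and (9) give

$$\pi_t\le t^{-3}+\exp(-(c-o(1))\zeta_t^2).\tag{13}$$

The claim about $\nu_t$ follows for $M=\infty$. It also follows for $M=0$, because low points have negative means. If $a\ge1$, then $\pi_t\le2t^{-3}$, so $\nu_t(r,\infty)\le1/t$ except with conditional probability $2t^{-2}$.

It remains to treat $a=0$ and $1\le M<\infty$. Choose $\beta\in\{1/4,1/100\}$ so that no gap lies in $[t^{-\beta},t^{-\beta/5}]$. This is possible because logarithms of gaps agree within a stage up to a factor $1+o(1)$, and differ between stages by a diverging factor. Let $Y=\{x\ne x^*:\Delta_x<t^{-\beta}\}$.

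In rounds $s\in[t/2,t)$, (11) gives $\sigma_s\le t^{-\beta}$ on $Y$. By (5) and (9), a selected point outside $Y$ has $\sigma_s\ge t^{-\beta/5-o(1)}$. By (2), there are at most $t^{2\beta/5+o(1)}$ such selections.

Choose $z$ with $\Phi(-z)^M=t^{-1+\beta/2}$. Call round $s$ *special* if all $M$ samples exceed $\mu_s+z\sigma_s$ at a predetermined maximizer of this function over $Y$. Each round is special with conditional probability $t^{-1+\beta/2}$. Except with probability $\exp(-\Omega(t^{\beta/2}))$, there are at least $t^{\beta/2}/4$ special rounds, so one of them selects a point of $Y$.

In that round $U_s\le r$ at the selected point. The last part of Lemma 1 therefore gives (12) with $c=\beta+(1-\beta/2)/M$. By (13), $\pi_t^M\le t^{-1.004}$. Except with this conditional probability, $\nu_t(-\infty,r]\ge1/M$.

Each time $t$ is relevant to at most 16 stages, and $\pi_t$ is determined before the samples are drawn. The exception probabilities therefore sum to $o(1)$. □

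**Lemma 7.** *Every live stage satisfies $e_k(x^*)\le o(\zeta_t)$. If $n_k^{2.02}\le\log t\le n_{k+1}^{2.02}$, then $e_k(x^*)\le-n_k^{0.03}\zeta_t$.*

*Proof.* Put $\upsilon=n^{-(1+a)/2}$ and $w=w_t=O(\log n)$. All rounds considered below satisfy $\zeta_s\ge(1-o(1))n^{1.005(1+a)}$.

**The mean on the stage.** Fix a round $s\in[T_k/2,t)$ and $x\in G_k$. Let $\bar\mu$ be the posterior mean with the noise of the live stages removed. By Lemma 3 and (7), $\|\bar\mu\|=O(A+\zeta_s)$. Testing (1) with $\chi_x$ and using (6) gives

$$N_x(\bar\mu(x)+\Delta_x)/c_x=O((A+\zeta_s)/\eta).$$

We add back the live stages by Lemma 4, noting that each has $n_j\ge n^{1/4}$. Since $u_x\asymp\zeta_s$, this gives

$$-\sqrt{N_x}\,\mu_s(x)=u_x-W_x+O(\upsilon).\tag{14}$$

**The sampling rule.** Let $I_s(z)=(\omega_s/z)\tau(-z/\omega_s)$ for $z>0$. This function decreases from infinity to zero, and $-(\log I_s)'(z)\ge z/\omega_s^2$. Define $z_x(s)$ by $\Delta_xI_s(z_x(s))=\bar\alpha_s$. Lemmas 1 and 6 give

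$$e^{-O(\omega_s^{-2})}\mathrm{EI}_s(x;r)\le\alpha_s(x)\le\mathrm{EI}_s(x;-r)+e^{-K^2\lambda_s}\bar\alpha_s.$$

By (8) and (14),

$$\mathrm{EI}_s(x;\pm r)=\Delta_x\,I_s(u_x-W_x+O(\upsilon))\,\exp\!\big(O((|W_x|+\upsilon)/\zeta_s)\big).$$

The bound on $(\log I_s)'$ converts the multiplicative errors into shifts of the argument. We obtain

$$u_x-W_x\ge z_x(s)-O(\upsilon+|W_x|/n^2),\tag{15}$$

and the reverse inequality, with an error of the same size, when $x$ is selected.

Let $Z_x=\max_{T_k/2\le s<t}z_x(s)$. By (10) and Lemma 1, $Z_x\asymp\zeta_t$. It is a nondecreasing function of $\Delta_x$. By Lemma 2(a) and the bound on $(\log I_s)'$, all the $Z_x$ agree up to a factor $1+O(n/\lambda_t)=1+O(1/n)$.

Suppose $x$ has had a noisy evaluation. Apply (15) in the round $s_1$ attaining $Z_x$, and its reverse in the last round $s_2$ that selected $x$. One evaluation changes $u_x$ by at most $\Delta_x$. Up to the errors in (15), we get

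$$Z_x+W_x(s_1)\le u_x(s_1)\le u_x(t)\le Z_x+W_x(s_2).$$

In particular, the counts at $s_1$, $s_2$ and $t$ agree up to a factor $1+O(w/\zeta_t)$. By (N2), the three values of $W_x$ differ by $O(\upsilon)$. At time $t$, therefore,

$$u_x=Z_x+W_x+O(\upsilon+|W_x|/n^2).\tag{16}$$

**The bias.** Since $\Delta_xS_x=u_xW_x$, expanding $u_x^{-2}$ by (16) gives

$$\frac{W_x}{u_x}=\frac{\Delta_xS_x}{u_x^2}=\frac{\Delta_xS_x}{Z_x^2}-(2+o(1))\frac{W_x^2}{Z_x^2}+O\!\left(\frac{w\upsilon}{\zeta_t^2}\right).$$

This also holds trivially if $x$ has had no noisy evaluation. Sum over $G_k^+$. The weights $Z_x^{-2}$ are monotone in the gap, so summation by parts and (N3) bound the sum of the first terms by $O(w\sqrt D/\zeta_t)$. By Lemma 2(a),

$$E=-(2+o(1))\sum_{G_k^+}\frac{W_x^2}{Z_x^2}+O\!\left(\frac{w\upsilon D}{\zeta_t^2}+\frac{w\sqrt D}{\zeta_t}\right).\tag{17}$$

Dropping the negative term and applying Lemma 4 gives $e_k(x^*)\le O(w\upsilon\eta/\zeta_t^2+1)$. This is $o(\zeta_t)$, because $\upsilon\eta=n^{3(1+a)}$ and $\zeta_t^3\ge n^{3.015(1+a)}$.

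Now suppose $n^{2.02}\le\log t\le n_{k+1}^{2.02}$. Lemma 6 gives $u_x(T_k)=o(u_x(t))$, so (16) applies throughout $G_k^+$. All these $u_x(t)$ are within a factor $1+O(1/n)$ of one integer. Hence (N2) and (N4) give $\sum W_x^2\ge D/20$.

In this range $\zeta_t^3=O(n^{3.463(1+a)})$, while $\eta=n^{3.5(1+a)}$. The negative term in (17) therefore dominates. Lemmas 4 and 2(d) give

$$e_k(x^*)\le-n^{-o(1)}\eta/\zeta_t^2\le-n^{0.03}\zeta_t.\qquad\square$$

The main theorem follows.

**Theorem 8.** *Fix $\delta\in(0,1)$, $M\in\{0,1,2,\dots,\infty\}$, an integer $a\ge0$ and a dimension $d\ge7a+27$. There are a countable compact set $\mathcal X\subset\mathbb R^d$, an objective $f\in\mathcal H$ with unique maximizer $x^*$ on $\mathcal X$, a first point $x_1$, and deterministic times $T(x)\in\mathbb N\cup\{\infty\}$ with the following property.*

*Let $\epsilon_t=\xi_t\mathbf 1\{t>T(x_t)\}$, where the $\xi_t$ are independent random signs or independent standard normal variables. With probability at least $1-\delta$, the algorithm of Section 2.3 never evaluates $x^*$, its prediction $\mu_t(x^*)$ tends to $-\infty$, and*

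$$R_T\ge T/100\qquad\text{for every }T\ge1.$$

*Proof.* Extra coordinates can be set to zero, so take $d=7a+27$. Choose $n_1$ so large that the preceding estimates hold with probability at least $1-\delta$. Suppose $t=\bar t$ is finite, and consider $\mu_t(0)-\mu_t(x^*)$.

The pit contributes at least $A/7$. The term $\mu^0$ and the expired stages contribute $o(\zeta_t)$ in absolute value. By Lemmas 4 and 7, each of the at most 16 live stages contributes at least $-o(\zeta_t)$.

If $\log t\le n_1^{2.02}$, then $A/7\ge n_1^{0.9}\zeta_t$. Otherwise $n_k^{2.02}\le\log t\le n_{k+1}^{2.02}$ for some $k$, and that stage contributes at least $n_k^{0.03}\zeta_t-1$. Both cases contradict the definition of $\bar t$.

Thus $\bar t=\infty$, and $x^*$ is never evaluated. The same estimate, together with (9) at the origin, shows that $\mu_t(x^*)\to-\infty$. Every other point has $f\le0$, while $f(x^*)>1/100$. □

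Theorem 3 of [1] also has a stopping threshold $\kappa$ on the acquisition value, which enters its bound through $\log(1/\kappa)$. This does not rescue the claim. For horizon $T$, take $\kappa=(T+n_1)^{-K^2}$. By Lemma 1, our run does not stop before $T$, and the claimed bound is still $\sqrt T$ times a power of $\log T$. Theorem 8, with $a=0$, random signs and $\delta<1/2$, contradicts it for large $T$.

## 4 Sensitivity to Variance Inflation

Theorem 8 shows that no fixed power of $\log t$ is enough inflation in every dimension. A power proportional to the dimension is enough. The argument is that of Wang and de Freitas [5] for the posterior mean incumbent, extended to averaged incumbents by Lemma 1.

**Theorem 9.** *Let $\mathcal X\subset\mathbb R^d$ be compact, let $f\in\mathcal H$, and let the noise be conditionally 1-sub-Gaussian. Fix $M$, $\delta\in(0,1)$ and $a\ge d+2$. With probability at least $1-\delta$,*

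$$R_T=O\big(\sqrt T(\log T)^{(a+d+2)/2}\big),$$

*where the constant may depend on $\mathcal X,\|f\|,a,d$ and $\delta$.*

*Proof.* The self-normalized bound of [14] states that, with probability at least $1-\delta/2$,

$$|\mu_t(x)-f(x)|\le\big(\|f\|+\sqrt{2\gamma_t+2\log(2/\delta)}\big)\sigma_t(x)\qquad\text{for all }t\text{ and }x.$$

By (2), the multiplier is at most $\omega_t$ after a fixed number of rounds. Take $n_1$ so that the event of Lemma 1 has probability at least $1-\delta/2$. Apply (3) and (4) at a maximizer $x^*$. The selected point $x$ satisfies

$$\Phi(-1)\big(f(x^*)-U_t(x)\big)\le8K\zeta_t\sigma_t(x).$$

Hence $f(x^*)-f(x)=O(\zeta_t\sigma_t(x))$. Summing with Cauchy–Schwarz and (2) proves the theorem. □

For $d\ge27$, consider the least integer $a$ that guarantees sub-linear regret on all such problems and from every starting point. It is greater than $(d-27)/7$ and at most $d+2$.

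## 5 Conclusion

Under the assumptions of its original analysis, E³I need not converge. On one fixed objective, the bias created by its own sampling keeps the maximizer hidden at all times. Every fixed number of Thompson samples admits such an example, as does their exact expectation. Variance inflation restores sub-linear regret, and the required power of $\log t$ grows linearly with the dimension.

Our example uses fixed hyperparameters, exact posterior samples and a specified first point. The norm of the objective is large and depends on $\delta$, $M$ and $a$, but not on time. We have not shown permanent failure with identically distributed noise, on a box, or below dimension 27.

## Appendix A: Construction of the Stages

We prove Lemma 2. Fix $k$ and put $\rho=e^{-n\log^2n}$ and $\theta_k=\rho^{1/100}$. Any factor $e^{O(n\log n)}$ is $\rho^{-o(1)}$.

**The grid.** For $i\in\{1,\dots,n\}^m$, let $\bar x_i$ have $v=\rho i$, $\theta=\theta_k$ and all other coordinates zero. Put

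$$P(s)=\prod_{j=1}^n(s-\rho j),\qquad c_i=\frac{\sqrt\rho}{\prod_{j=1}^mP'(\rho i_j)}.$$

Half of the weights are positive, since $n$ is even. Their magnitudes are within a factor $2^{mn}$ of each other, and $\log|c_i|=(m+o(1))n^2\log^2n$.

The sum $\rho^{-1/2}\sum c_i\psi(\bar x_i)$ is a divided difference of order $n-1$ in each coordinate of $v$. It is therefore an average of the corresponding derivative divided by $((n-1)!)^m$. That derivative is at most $((2n-3)!!)^{m/2}\|\psi\|$ in absolute value. Hence

$$\Big|\sum_ic_i\psi(\bar x_i)\Big|\le\sqrt\rho\,\|\psi\|.\tag{18}$$

**The function $\varphi_k$.** Let $\ell$ be the coordinate $\ell_j$ with $j\equiv k\pmod{16}$. Put $q=2^{\lceil k/16\rceil}-1$ and

$$\varphi_k=\ell\,Q(v_1,v_2)\,e^{-|x|^2/2},\qquad Q\propto\prod_{s=1}^q(sv_1-v_2),$$

where the positive constant is chosen so that $\|\varphi_k\|=1$. Since $(8/7)^{16}>2$, we have $q\log(q+1)=o(\log n)$. The norm before normalization is at most $(q+1)!\sqrt{q!}$. It follows that $\varphi_k(x^*)\ge n^{-o(1)}$.

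Let $I$ consist of the grid indices $(j,js,1,\dots,1)$ with $1\le j\le q+1$ and $q+1\le s\le2q+1$. Their first two coordinates give $q+1$ points on each of $q+1$ lines. A bivariate polynomial of degree at most $q$ that vanishes there is zero. So there are numbers $\beta_i$ such that

$$\sum_{i\in I}\beta_iF(i_1,i_2)=\big(Q(\partial)F\big)(0)\qquad\text{whenever }\deg F\le q.\tag{19}$$

Cramer's rule, applied to an integer submatrix, allows $|\beta_i|\le\exp((q+1)^{O(1)})=e^{o(n)}$. Set $\beta_i=0$ outside $I$.

Obtain $x_i$ from $\bar x_i$ by setting

$$h=-1/|c_i|,\qquad\ell=\eta\beta_i\rho^{-q}e^{|\bar x_i|^2/2}/c_i.$$

Let $G_k=\{x_i\}$ and $c_{x_i}=c_i$. Both displacements are at most $\rho^n$, and part (a) follows.

**Part (d).** The function $\varphi_k$ vanishes wherever $\ell=0$. This covers $0,x^s,x^p$ and all stages not congruent to $k$ modulo 16. In an earlier congruent stage, every point with $\ell\ne0$ has $v_2=sv_1$ for some integer $1\le s\le q$, so $Q$ vanishes there. Thus $\varphi_k$ is $k$-local. Since $Q$ is homogeneous of degree $q$, the powers of $\rho$ cancel in $c_i\varphi_k(x_i)$, which is therefore at most $e^{o(n)}$ in absolute value.

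**Part (b).** Let $\psi=e^{-|x|^2/2}F$ have norm one. Expand $\sum c_i\psi(x_i)$ in the two displacements.

- The constant term is bounded by (18).
- The term linear in $h$ is $-\sum\operatorname{sign}(c_i)\partial_h\psi(\bar x_i)$. It is $O(Dn\rho)$, because the signs sum to zero and $\psi$ has bounded second derivatives.
- The second-order remainder is at most $\rho^{-2q-1}/\min|c_i|\le\rho$.
- The term linear in $\ell$ is $\eta\rho^{-q}\sum_{i\in I}\beta_i\partial_\ell F(\bar x_i)$.

For the last term, note that $|F(z)|\le e^{|z|^2/2}$ on $\mathbb C^d$. Cauchy's estimates bound the derivatives of $F$ of order at most $q+2$ by $e^{o(n)}$ on the unit ball. Expand in $(v_1,v_2)$ about the point $z_0$ with $v=(0,0,\rho,\dots,\rho)$ and $\theta=\theta_k$. By (19), the term equals

$$\eta\big(Q(\partial)\partial_\ell F\big)(z_0)+O(\rho^{1-o(1)}).$$

Replacing $z_0$ by zero costs at most $\rho^{1/100-o(1)}$. Finally, $(Q(\partial)\partial_\ell F)(0)=\langle\psi,\varphi_k\rangle$. The total error is less than $e^{-2n}$.

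**Part (c).** Let $\Theta(\theta)$ be the polynomial of least degree that equals one at $\theta_k$ and vanishes at zero and at each $\theta_j$ with $j\le k+15$, $j\ne k$. Sixteen of these roots are smaller than $\theta_k$, and the other roots together cost a factor $\rho^{-o(1)}$. So its coefficients are at most $\rho^{-0.16-o(1)}$ in absolute value. Define

$$\psi_i(x)=\rho^{-1/2}e^{(|x_i|^2-|x|^2)/2}\,\Theta(\theta)\prod_{j=1}^m\frac{P(v_j)}{v_j-\rho i_j}.$$

This function is $k$-local, equals $1/c_i$ at $x_i$, and vanishes on the rest of $G_k$.

The product has leading monomial $\prod v_j^{n-1}$ for every $i$. Its other coefficients are at most $\rho^{1-o(1)}$ in absolute value, and $|x_i|^2-|x_{i'}|^2=O(n^2\rho^2)$. Monomials of degree $O(n)$ have norm $\rho^{-o(1)}$. Therefore $\|\psi_i-\psi_{i'}\|\le\rho^{0.34-o(1)}$.

If $\sum c_ib_i=0$, fix any index $i'$. Then $\sum_ic_ib_i(\psi_i-\psi_{i'})$ is the required interpolant. □
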